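# Lyapunov-Based Switching Between Two Torque Laws Achieves Nearly Optimal Attitude Regulation on Compact Sets with at Most Eight Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov-based switching attitude controller evaluates one function at the two quaternions that represent the attitude, selects the lower value with hysteresis, and applies the corresponding torque law. We prove that this one-bit architecture can approach the optimal cost arbitrarily closely. Consider any rigid body with a constant attitude reference, a closed convex torque constraint with zero in its interior, and an infinite-horizon cost formed by a quadratic torque energy and a smooth positive definite state penalty. For every bound on the initial spin and every $\varepsilon>0$, there exist a polynomial Lyapunov function, a polynomial torque law, and a constant hysteresis margin such that every solution starting within that bound converges exponentially, switches at most eight times, and costs at most $1+\varepsilon$ times the open-loop optimum. The result extends to a class of control-affine plants with three directly actuated coordinates. For axisymmetric bodies with unconstrained but sufficiently expensive yaw torque, we exhibit a cost for which $\varepsilon=0$ is unattainable and for which selecting the torque law only at the initial instant incurs a fixed loss. The main theorem is an existence result, with no bound on the polynomial degrees.

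## I. Introduction

Picture a small flyer that is spinning when it is ordered to hold a new attitude. It can brake and turn back, or it can let the spin carry it the long way around. If its inertia or its actuators are anisotropic, it may do better still by leaving its axis of rotation. The cheapest maneuver depends discontinuously on the state, and infinitely many maneuvers can be tied. It is therefore unclear how much switching logic an energy-efficient controller needs.

Some discontinuity is unavoidable, because no continuous state feedback stabilizes an attitude globally [1]. The usual remedy is one bit that selects between the quaternions $q$ and $-q$ [2]. Gonçalves, Bena, and Pérez-Arancibia [3] use this bit to save energy. They compare the two values of a Lyapunov function (LF) that depends on both attitude and angular velocity, and they report about 53% less control effort in certain yaw maneuvers. Their analysis establishes stability but does not relate the LF to the energy spent. This leaves a basic question: *how much performance is lost by allowing only two torque laws, related by the quaternion sign and selected by comparing two values of one LF?*

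Several lines of work bear on this question. In attitude control, [4] extracts selection rules from simulations; [5] selects the sign by prediction; [6] develops LF comparison as a general stabilization method; and [7] obtains optimality for a cost derived from the controller. For a prescribed cost, [8] and [9] construct nearly optimal patchy feedbacks, with no bound on the number of patches that is uniform in the accuracy; [10] constructs nearly time-optimal hybrid feedbacks for driftless analytic systems without singular minimizers; and [11], [12] compute polynomial bounds on value functions. To our knowledge, no earlier result achieves arbitrary accuracy for a prescribed attitude cost, from every attitude, with a fixed number of smooth laws and a fixed number of switches.

Here, we show that on any compact set of initial states the loss can be made arbitrarily small, with two polynomial laws and at most eight switches. Our starting point is to cover states with tubes of open-loop trajectories, an idea from [13]. As noted in [8], this normally fails to give near-optimality, because errors accumulate when a solution passes through many overlapping tubes. We make the tubes *disjoint*. This is possible because angular momentum is three-dimensional and directly actuated, and curves in $\mathbb R^3$ can be moved off one another. One law then executes all the planned maneuvers, and the momentum itself records which maneuver is in progress. The other law pushes the state into a tube.

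Section II defines the plant and the architecture. Section III formulates the performance problem and states the main results. Section IV constructs and analyzes the controller. Section V proves two limitations, and Section VI concludes.

***Notation:***

1. $\mathcal S^3$ is the set of unit quaternions $q=[m\ \ n^T]^T$, and $\otimes$ is their product.
2. Smooth means $C^\infty$. The symbols $c$ and $C$ denote positive constants that may change between occurrences.
3. For a curve, $\|\gamma\|_{C^1}=\max\|\gamma\|+\max\|\dot\gamma\|$. For a vector field $Z$, $Z\varphi$ is the derivative of $\varphi$ along $Z$.
4. For a plant $\dot x=F(x,u)$ with running cost $\ell$, we write $\mathcal L_u\varphi=d\varphi\cdot F(x,u)$ and $\mathcal H_u\varphi=\mathcal L_u\varphi+\ell(x,u)$.

## II. Attitude Dynamic Model and Switching Architecture

### A. Rigid-Body Dynamics

Let $J$ be a symmetric positive definite inertia matrix. Let $\mathcal U\subseteq\mathbb R^3$ be closed and convex, with $0$ in its interior. The plant is

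$$
\dot q=\tfrac12\,q\otimes\begin{bmatrix}0\\ \omega\end{bmatrix},\qquad J\dot\omega=\tau-\omega\times J\omega,\qquad \tau\in\mathcal U. \tag{1}
$$

The physical state is $x=(R,\omega)\in SO(3)\times\mathbb R^3$, where $R$ is the rotation represented by $\pm q$. We choose the inertial frame so that the constant reference is $x^\star=(I,0)$.

### B. Lyapunov-Based Switching

A controller consists of a smooth function $V$ and a smooth torque law $\kappa$ on $\mathcal S^3\times\mathbb R^3$, together with a margin $\delta>0$. For $\sigma\in\{+1,-1\}$, set

$$
V_\sigma=V(\sigma q,\omega),\qquad \tau=\kappa(\sigma q,\omega),\qquad \Lambda=V_{-1}-V_{+1}. \tag{2}
$$

The signal $\sigma$ is held while $\sigma\Lambda\ge-\delta$ and is reversed when $\sigma\Lambda\le-\delta$. At equality we allow both behaviors. For a constant reference, the controller in [3] has this form, with a polynomial $\kappa$ and

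$$
V=\frac{1}{2k_q}\|\omega+k_nn\|^2+2c(1-m).
$$

Let $\xi=(\sigma q,\omega)$, $\iota(q,\omega)=(-q,\omega)$, and $\Delta(\xi)=V(\xi)-V(\iota\xi)$. Writing $F$ for the dynamics (1), the closed-loop (CL) system is

$$
\dot\xi=F(\xi,\kappa(\xi))\ \text{ if }\Delta(\xi)\le\delta,\qquad \xi^+=\iota\xi\ \text{ if }\Delta(\xi)\ge\delta. \tag{3}
$$

The intended equilibrium is $\xi^\star=([1\ 0\ 0\ 0]^T,0)$.

## III. Performance Problem and Main Results

### A. Performance Figure of Merit

We measure performance by

$$
\int_0^\infty\ell(x,\tau)\,dt,\qquad \ell(x,\tau)=L(x)+\tau^TQ\tau. \tag{4}
$$

Here, $Q>0$. The penalty $L$ is smooth, vanishes at $x^\star$, has a positive definite Hessian there, and is bounded below by a positive constant outside each neighborhood of $x^\star$. Its weight relative to the torque energy may be arbitrarily small.

Let $W(x)$ be the infimum of (4) over all locally square-integrable $\mathcal U$-valued inputs that steer $x$ asymptotically to $x^\star$.

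**Theorem 1.** *Let $J$, $\mathcal U$, $L$, and $Q$ be as above, and let $\Omega,\varepsilon>0$. There exist polynomials $V$ and $\kappa$ in $(q,\omega)$ and a constant $\delta>0$ such that every maximal solution of (3) with $\|\omega(0)\|\le\Omega$, for any $q(0)$ and $\sigma(0)$, has the following properties.*

*(a) It exists for all $t\ge0$, satisfies $\tau\in\mathcal U$, and switches at most eight times.*

*(b) It satisfies $\dot V\le-\ell$ between switches and converges exponentially to $\xi^\star$.*

*(c) With $\xi(0^+)$ denoting the state after a possible switch at $t=0$,*

$$
\int_0^\infty\ell\,dt\ \le\ V(\xi(0^+))\ \le\ (1+\varepsilon)\,W(x(0)). \tag{5}
$$

In particular, $W\le\min\{V_{+1},V_{-1}\}\le(1+\varepsilon)W$ for $\|\omega\|\le\Omega$. The LF that triggers the switches thus also certifies the cost.

### B. A Wider Class of Plants

Let $X=\mathcal Z\times\mathbb R^3$, where $\mathcal Z$ is a smooth manifold without boundary. Write $x=(z,h)$ and $N=\dim X$. Let $F(x,u)$ be smooth and affine in $u$, with $F(x^\star,0)=0$. The input lies in a closed convex subset $\mathcal U$ of a Euclidean space, with $0\in\operatorname{int}\mathcal U$. We assume the following.

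- **(A1)** $\dot h=f(x)+D(x)u$, where $D$ has rank three everywhere, and some smooth $\bar u:X\to\operatorname{int}\mathcal U$ satisfies $f+D\bar u=0$.
- **(A2)** The cost has the form and properties of (4), and the linearization at $x^\star$ is stabilizable.
- **(A3)** $W$ is finite and continuous, with compact sublevel sets.

Let $\tilde X$ be any smooth double cover of $X$, embedded in a Euclidean space. Let $\iota$ exchange its sheets, and fix a lift $\xi^\star$ of $x^\star$. We use the same symbols for objects on $X$ and their lifts, so (3) remains meaningful. The trivial cover corresponds to two unrelated LFs and two unrelated laws.

**Theorem 2.** *Assume (A1)–(A3). For every compact $\mathcal K_0\subset X$ and every $\varepsilon>0$, there exist polynomials $V,\kappa$ on $\tilde X$ and $\delta>0$ such that (a)–(c) hold for all maximal solutions starting over $\mathcal K_0$, with $N+2$ in place of eight.*

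### C. Properties of the Optimal Cost

The next two propositions use standard arguments; for the first, compare [14].

**Proposition 1.** *Assume (A2) and let $0<\theta<1$. In coordinates centered at $x^\star$, there exist a positive definite quadratic form $P$ and a linear feedback $k$ such that, for all sufficiently small $p>0$, on $\{P\le3p\}$,*

$$
k(x)\in\operatorname{int}\mathcal U,\qquad \mathcal H_kP\le-c\|x\|^2,\qquad W\le P\le(1+\theta)W. \tag{6}
$$

*Proof.* Let $P_0$ and $k$ be the value function and optimal feedback of the linear-quadratic approximation. The Riccati equation and Taylor's formula give, near $x^\star$ and for all $u$,

$$
\mathcal H_kP_0=O(\|x\|^3),\qquad \mathcal H_uP_0\ge-C\|x\|(\|x\|^2+\|u\|^2).
$$

Also, $\ell\ge c(\|x\|^2+\|u\|^2)$ there. Choose $\theta'$ with $(1+\theta')/(1-\theta')=1+\theta$, and set $P=(1+\theta')P_0$. On a small ellipsoid, $\mathcal H_kP\le-c\|x\|^2$ and $\mathcal H_u((1-\theta')P_0)\ge0$ for all $u$.

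Integrating the first inequality gives $W\le P$. Integrate the second along any convergent trajectory from $x$, starting at the last time at which $P_0$ equals $P_0(x)$. This gives $W(x)\ge(1-\theta')P_0(x)$. $\square$

**Proposition 2.** *The rigid body satisfies (A1)–(A3). Moreover, any sequence of its trajectories with bounded costs and convergent initial states has a locally uniformly convergent subsequence. The limit is an admissible trajectory tending to $x^\star$, whose cost is at most the lower limit of the costs along that subsequence. In particular, minimizers exist.*

*Proof.* Take $z=R$ and $h=RJ\omega$. Then $\dot h=R\tau$, which gives (A1) with $\bar u=0$. The linearization is controllable, which gives (A2).

A small torque opposite to $R^Th$ stops the body in finite time. A sufficiently slow fixed-axis rotation then reaches $x^\star$, so $W$ is finite. For $\|h\|\ge1$, we have $\ell\ge c\|\dot h\|$, so $W\ge c(\|h\|-1)$. For upper semicontinuity, follow a nearly optimal input until $P$ is small, apply the same input from nearby initial states, and use $W\le P$.

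Next, bounded costs give inputs bounded in $L^2$ and trajectories that are equicontinuous on bounded intervals. Extract a weak limit of the inputs and a locally uniform limit of the trajectories. Because $F$ is affine in the input and $\mathcal U$ is closed and convex, the limit is admissible. The cost is lower semicontinuous under this convergence.

A trajectory of finite cost spends finite time outside each neighborhood of $x^\star$. It also crosses each compact shell around $x^\star$ finitely many times, since $\|F\|\le C\ell$ on the shell. It therefore tends to $x^\star$. This proves the compactness statement and the lower semicontinuity of $W$, and (A3) follows. $\square$

Theorem 1 is thus the case $\tilde X=\mathcal S^3\times\mathbb R^3\subset\mathbb R^7$, $N=6$, of Theorem 2.

## IV. A Nearly Optimal Switching Controller

This section proves Theorem 2. We may assume $\varepsilon\le1$, and we set $\theta=\varepsilon/4$.

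We use the parametric transversality theorem [15] in the following form. If a smooth family of maps into $\mathbb R^j$ is a submersion with respect to a finite-dimensional parameter, then a prescribed point is a regular value for almost every parameter. If the domain has dimension less than $j$, that point is not attained.

### A. Background Law and Approach Arcs

Let $D^+=D^T(DD^T)^{-1}$ and $e_3=[0\ 0\ 1]^T$. Choose a smooth function $v>0$ so small that the *background law* $u_0=\bar u+vD^+e_3$ takes values in $\operatorname{int}\mathcal U$. Its vector field $Z=F(\cdot,u_0)$ satisfies

$$
Zh_1=Zh_2=0,\qquad Zh_3=v>0. \tag{7}
$$

We call $h_3$ the *height*.

Take $P$, $k$, and $p$ from Proposition 1. Write $E_j=\{P\le jp\}$ and $E=E_2$. Since $Z(x^\star)\ne0$, we have $Z^2P(x^\star)>0$. Reduce $p$ so that $Z^2P>0$ on $E_3$.

Set $w_0=p/(1+\theta)$ and $W_+=\max\{W,w_0\}$. A convergent trajectory starting outside $\operatorname{int}E_1$ meets $\partial E_1$, so (6) gives $W_+=W$ outside $\operatorname{int}E_1$. Fix a compact set $\mathcal K=\{W\le w_1\}$ containing $E_3$, with $w_1>4\max_{\mathcal K_0}W$.

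An *approach arc* is a trajectory on $[0,T]$, with a continuous input in $\operatorname{int}\mathcal U$, such that $x(0)\notin E$, $x(T)\in\operatorname{int}E_1$, and

$$
\mathcal H_{u(t)}P(x(t))<0\quad\text{whenever }x(t)\in E, \tag{8}
$$

$$
\int_t^T\ell\,dt'+P(x(T))<(1+2\theta)W_+(x(t))\quad\text{for all }t\in[0,T]. \tag{9}
$$

These conditions persist under uniformly small changes of the state and input. By (8), an approach arc avoids $x^\star$ and remains in $E$ after entering it.

**Proposition 3.** *Every $x\notin E$ is the initial point of an approach arc with a smooth input, along which $h$ is constant on an initial interval.*

*Proof.* Take a convergent trajectory of cost less than $W(x)+\theta w_0/2$. Follow it until the first time $t'\ge0$ at which it lies in $\{P\le5p/2\}$. Then apply $k$ until the state lies in $\operatorname{int}E_1$.

For $t\ge t'$, conditions (8) and (9) follow from (6). For $t\le t'$, the left side of (9) is at most

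$$
\int_t^{t'}\ell+P(x(t'))\le(1+\theta)\Big(W(x(t))+\frac{\theta w_0}{2}\Big)<(1+2\theta)W_+(x(t)).
$$

Choose $t''>t'$ such that the trajectory avoids $E$ on $[0,t'']$. On this interval, approximate the input in $L^2$ by a smooth input with values in $\operatorname{int}\mathcal U$. Choose the approximation to agree with the input generated by $\bar u$ near $0$, and with the original input near $t''$. Leave the input unchanged after $t''$. The trajectory and all partial costs change uniformly little, so the result is an approach arc. $\square$

### B. Disjoint Tubes and the First Lyapunov Function

A *tube* is the image $\Gamma$ of a smooth embedding $\Theta:Y\times[0,T]\to X$ with two properties. First, $Y$ is an $(N-1)$-dimensional product of a closed ball and a closed rectangle. Second, each curve $\Theta(y,\cdot)$ is an approach arc, with input depending smoothly on $(y,t)$.

The following proposition is the central step.

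**Proposition 4.** *There exist finitely many pairwise disjoint tubes and a smooth function $B$ such that*

$$
(1+3\theta)W_+<B<(1+4\theta)W_+, \tag{10}
$$

*and $\mathcal H_{u_0}B<0$ both on $\partial E$ and at every point of $\mathcal K\setminus E$ that is not interior to a tube.*

*Proof.* We make $B$ decrease steeply with height, except near small horizontal rectangles, called gates, where it rises again. We then attach a tube to each gate.

*Step 1: The boundary of $E$.* Choose a smooth $B_0$ satisfying (10), and consider

$$
B_1=-K_1\nu_1\arctan\frac{ZP}{\nu_1}-K_2\nu_2\,(ZP)\arctan\frac{P-2p}{\nu_2}.
$$

On $\partial E$,

$$
ZB_1=-\frac{K_1Z^2P}{1+(ZP/\nu_1)^2}-K_2(ZP)^2.
$$

Choose $K_1>0$ with $K_1Z^2P>\mathcal H_{u_0}B_0$ on $\partial E$, and then choose $\nu_1>0$ small. The first term makes $\mathcal H_{u_0}B_0+ZB_1$ negative on a neighborhood of $\{ZP=0\}$ in $\partial E$. A large $K_2$ makes it negative on the rest of $\partial E$. Last, choose $\nu_2>0$ small.

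In this way $B_1$ is as uniformly small as desired. Multiply it by a cutoff supported in $\operatorname{int}E_3$ and equal to one near $\partial E$, and absorb the product into $B_0$. Then $B_0$ still satisfies (10), and the compact set

$$
\Sigma=\{x\in\mathcal K\setminus\operatorname{int}E:\ \mathcal H_{u_0}B_0\ge0\}
$$

is disjoint from $E$.

*Step 2: A finite library of maneuvers.* For a point $x^i=(z^i,h^i(0))\in\Sigma$, take an arc from Proposition 3. Let $u^i$ be its input and $h^i:[0,T_i]\to\mathbb R^3$ its $h$-component, constant on $[0,3t_i]$ with $0<3t_i<T_i$.

For a curve $\gamma$, the input

$$
u=u^i(t)+D^+(x)\big(\dot\gamma(t)-f(x)-D(x)u^i(t)\big), \tag{11}
$$

applied from $(z,\gamma(0))$, produces $h(t)=\gamma(t)$. For $(z,\gamma)=(z^i,h^i)$, it reproduces the original arc. By continuous dependence, there exist a closed coordinate ball $A_i$ around $z^i$ and $\rho_i>0$ such that (11) produces an approach arc whenever

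$$
z\in A_i,\qquad \|\gamma-h^i\|_{C^1}<\rho_i. \tag{12}
$$

Choose a closed cube $C_i=C_i^1\times C_i^2\times C_i^3$ centered at $h^i(0)$, such that $A_i\times C_i$ avoids $E$ and

$$
(1+t_i^{-1})\operatorname{diam}C_i\le\rho_i/100.
$$

Keep finitely many indices for which the interiors of $A_i\times C_i$ cover $\Sigma$. Choose smooth functions $\chi_i\ge0$, compactly supported in these interiors, with $v\sum_i\chi_i>\mathcal H_{u_0}B_0$ on $\Sigma$. For sufficiently small $\nu>0$, both functions $B_0\pm\nu\sum_i\chi_i$ satisfy (10), and

$$
\mathcal H_{u_0}B_0-v\sum_i\chi_i+\nu\sum_i|Z\chi_i|<0\quad\text{on }\mathcal K\setminus\operatorname{int}E. \tag{13}
$$

*Step 3: Gates and curves that avoid them.* Assign pairwise distinct cosets $H_{i\alpha}$ of $\nu\mathbb Z$ in $\mathbb R$ to the pairs $(i,\alpha)$, where $\alpha\in\{0,1\}$. Each height $\eta$ in the finite set

$$
H=\bigcup_{i,\alpha}\,(H_{i\alpha}\cap C_i^3)
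$$

belongs to exactly one pair $(i,\alpha)$. For each such $\eta$, consider

$$
t\longmapsto\eta+h^i_3(t)-h^i_3(0)+\beta t,\qquad 0\le t\le T_i. \tag{14}
$$

Choose $\beta>0$ so small that, for all $i$, $\beta(1+T_i)\le\rho_i/100$ and $3\beta t_i$ is less than the distance between any two elements of $H$. By transversality, we can also arrange that every element of $H$ is a regular value of every function (14), and is not its final value. The positive times at which (14) lies in $H$ are then finite in number and belong to $(3t_i,T_i)$.

Only now choose a small $r>0$, and put $I_j=[(j-\tfrac34)r,(j+\tfrac34)r]$ for $j\in\mathbb Z$. The *gates* of the pair $(i,\alpha)$ are the rectangles

$$
M=I_j\times C_i^2\times\{\eta\},\qquad j\equiv\alpha\ (\mathrm{mod}\ 2),\quad I_j\cap C_i^1\ne\emptyset,\quad \eta\in H_{i\alpha}\cap C_i^3.
$$

There are finitely many gates, and they are pairwise disjoint. For small $r$, both $\operatorname{diam}M$ and the distance from its center $y_M$ to $h^i(0)$ are at most $2\operatorname{diam}C_i$.

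From each gate, start the curve

$$
\gamma_M(t)=y_M+h^i(t)-h^i(0)+\beta te_3.
$$

In a plane containing gates of parity $\alpha$, the lines $h_1=jr$ with $j\not\equiv\alpha$ meet no gate. At each positive time when the height of $\gamma_M$ lies in $H$, we can move the curve onto such a line by changing its first coordinate by at most $r$.

These times are determined by (14), and so do not depend on $r$. We can therefore make all the changes with fixed, disjointly supported bump functions on $(3t_i,T_i)$. Their total $C^1$ size is $O(r)$. For small $r$, the modified curve satisfies $\|\gamma_M-h^i\|_{C^1}<\rho_i/4$ and meets no gate for $t>0$.

*Step 4: Separating the curves.* The vertical initial segments $\gamma_M([0,2t_i])$ are pairwise disjoint. Indeed, gates at the same height have different centers, and segments starting at different heights have disjoint height ranges.

Treat the curves one at a time. Add $\zeta(t)(a_0+a_1t)$ to $\gamma_M$, where $a_0,a_1\in\mathbb R^3$ and $\zeta$ is smooth, zero on $[0,2t_i]$, and positive afterward. For $t>2t_i$ and $t'<t$, each of

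$$
\gamma_M(t),\qquad \dot\gamma_M(t),\qquad \gamma_M(t)-\gamma_M(t')
$$

is a submersion into $\mathbb R^3$ as a function of $(a_0,a_1)$.

A zero velocity, a self-intersection, or an intersection with another curve imposes three equations on at most two time variables. Thus, for almost every $(a_0,a_1)$, the curve is embedded, avoids all previously treated curves, and avoids all other initial segments. Taking $(a_0,a_1)$ small preserves the conclusions of Step 3. The compact sets $M\cup\gamma_M([0,T_i])$ are now pairwise disjoint.

*Step 5: Thickening the curves into tubes.* Fix a gate. Let $G(t)$ be a smooth family of linear isometries from the horizontal plane onto $\dot\gamma_M(t)^\perp$, equal to the identity for $t\le2t_i$. For small $\lambda_0>0$, choose:

- a diffeomorphism $s$ of $[0,T_i]$ with $0<\dot s\le3$, $s(t_i)\le\lambda_0$, and $s(t)=t$ for $t\ge2t_i$;
- a smooth $\lambda:[0,T_i]\to[\lambda_0,1]$ with $\lambda(0)=1$, $|\dot\lambda|\le2/t_i$, and $\lambda=\lambda_0$ on $[t_i,T_i]$.

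For $y\in M$, define

$$
\Psi_M(y,t)=\gamma_M(s(t))+\lambda(t)\,G(s(t))(y-y_M). \tag{15}
$$

This map first contracts the gate while barely changing its height, and then carries it along $\gamma_M$. We have $\Psi_M(y,0)=y$. The image lies within $O(\lambda_0)$ of $M\cup\gamma_M([0,T_i])$, so the images for different gates are disjoint when $\lambda_0$ is small.

Each $\Psi_M$ is then an embedding. On $M\times[0,2t_i]$, the height determines $t$ and the horizontal coordinates determine $y$, both smoothly. On $M\times[t_i,T_i]$, the tubular neighborhood theorem applies. The parts $t\le t_i$ and $t\ge2t_i$ do not meet, since they lie near the disjoint compact sets $M$ and $\gamma_M([2t_i,T_i])$. Furthermore,

$$
\|\Psi_M(y,\cdot)-\gamma_M\|_{C^1}\le2\beta(1+t_i)+(1+2t_i^{-1})\operatorname{diam}M+O(\lambda_0)<\rho_i/4.
$$

By (12), applying (11) with $\gamma=\Psi_M(y,\cdot)$ from $(z,y)\in A_i\times M$ gives an approach arc $\Theta_M(z,y,\cdot)$. The map $\Theta_M$ is an embedding: its $h$-component smoothly determines $(y,t)$, and its dependence on $z$ is then the flow of an ordinary differential equation. Different tubes have disjoint $h$-projections.

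Extend $\Psi_M$ and $u^i$ smoothly to slightly negative times. By compactness, a sufficiently short extension preserves the embedding property, disjointness, and the conditions on approach arcs. After a shift of time, we obtain disjoint tubes $\Gamma_M$ with

$$
\operatorname{int}A_i\times\operatorname{relint}M\subset\operatorname{int}\Gamma_M. \tag{16}
$$

*Step 6: The function $B$.* Choose a smooth partition of unity $\zeta_0+\zeta_1=1$ on $\mathbb R$, with $\zeta_\alpha$ supported in $\bigcup_{j\equiv\alpha}\operatorname{int}I_j$. Let $s_{i\alpha}$ be a smooth $\nu$-periodic sawtooth with $|s_{i\alpha}|\le\nu$ and slope $-1$, except within a distance $\nu'$ of $H_{i\alpha}$. Set

$$
B=B_0+\sum_{i,\alpha}\chi_i(x)\,\zeta_\alpha(h_1)\,s_{i\alpha}(h_3).
$$

Then (10) holds, and $B=B_0$ near $E$. By (7), $Z$ annihilates $\zeta_\alpha(h_1)$, so the small size of $r$ does not affect $ZB$. Inequality (13) gives $\mathcal H_{u_0}B<0$ on $\mathcal K\setminus\operatorname{int}E$, except possibly on

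$$
\bigcup_{i,\alpha}\{x\in\operatorname{supp}(\chi_i\zeta_\alpha):\ \operatorname{dist}(h_3,H_{i\alpha})\le\nu'\}.
$$

As $\nu'\downarrow0$, these compact sets decrease to a subset of the union of the left sides of (16). For small $\nu'$, they therefore lie in the union of the interiors of the tubes. $\square$

### C. The Second Lyapunov Function

Let $O$ be the union of $\operatorname{int}E$ and the interiors of the tubes. Its closure is compact.

The double cover is trivial over $O$. To see this, lift the ball $E$ through $\xi^\star$. Each tube is contractible, and we choose its lift to agree with that of $E$ on its final face. Since approach arcs remain in $E$ after entering it, the intersection of a tube with $E$ is connected. The two lifts therefore agree on the whole intersection. We write the preimage of $O$ as $O_+\sqcup O_-$, with $\xi^\star\in O_+$.

**Proposition 5.** *There exist smooth maps $S:O\to\mathbb R$ and $u_1:O\to\operatorname{int}\mathcal U$, equal to $P$ and $k$ near $x^\star$, such that:*

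*(i) $S\to+\infty$ at $\partial O$, $\mathcal H_{u_1}S<0$ on $O\setminus\{x^\star\}$, and $S\ge W$;*

*(ii) $S\le P$ on $E_1$, and every point of $\mathcal K$ at which $\mathcal H_{u_0}B\ge0$ lies in $O\cap\{S<B\}$;*

*(iii) $\mathcal L_{u_1}(S-B)<0$ wherever $S=B$.*

*Proof.* On each tube, in its coordinates $(y,t)\in Y\times[0,T]$, define

$$
\varphi^0=\int_t^T\ell\,dt'+P(\Theta(y,T))+\mu(2+T-t).
$$

By (9), we can choose $\mu>0$ so that $\varphi^0<(1+2\theta)W_+$ on all tubes. For $K>0$, add barriers:

$$
\varphi=\varphi^0+e^{-Kt}\big(b_1(y)+b_2(t)\big),\qquad \Phi=P+e^{KP}b_3(P).
$$

The functions $b_1,b_2,b_3$ are smooth and nonnegative, and are chosen as follows.

- The function $b_1$ is defined on $\operatorname{int}Y$ and tends to $+\infty$ at $\partial Y$. The function $b_2$ is nonincreasing on $(0,T]$ and tends to $+\infty$ at $0$. Both vanish at the coordinates of all points of the tube in $\{\mathcal H_{u_0}B\ge0\}\cap(\mathcal K\setminus\operatorname{int}E)$. By Proposition 4, these points form a compact subset of its interior.
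- The function $b_3$ is nondecreasing on $[0,2p)$, tends to $+\infty$ at $2p$, and vanishes on $[0,p']$. Here $p'\in(p,2p)$ is such that $\mathcal H_{u_0}B<0$ on $\{p'\le P\le2p\}$.

Set $\varphi$ and $\Phi$ equal to $+\infty$ outside their domains. Let $|\cdot|_\mu$ be a smooth convex even function that equals $|\cdot|$ outside $(-\mu,\mu)$, and take the regularized minimum

$$
S=\tfrac12\big(\varphi+\Phi-|\varphi-\Phi|_\mu\big).
$$

If one argument is infinite, $S$ equals the other. Thus $S\le\min\{\varphi,\Phi\}$, with equality when the arguments differ by at least $\mu$.

The final face of a tube lies in $\operatorname{int}E_1$, and $\varphi^0=P+2\mu$ on it, so $S=\Phi$ nearby. At all other boundaries of their domains, $\varphi$ and $\Phi$ tend to $+\infty$. Hence $S$ is smooth on $O$ and tends to $+\infty$ at $\partial O$. Its differential is a convex combination of the differentials of its finite arguments. The tubes avoid $x^\star$, so $S=P$ near $x^\star$. Statement (ii) follows from (6), (10), and the zero sets of the barriers.

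At $x\in O\setminus\{x^\star\}$, let $u$ be the tube input if $x$ lies in a tube, and $k(x)$ otherwise. Direct differentiation, with (6) and (8), gives

$$
\mathcal L_u\varphi\le-\ell-\mu-K(\varphi-\varphi^0),\qquad \mathcal L_u\Phi<-\ell\,\big(1+K(\Phi-P)\big), \tag{17}
$$

wherever the respective functions are finite. Thus $\mathcal H_uS<0$.

If $S(x)=B(x)$, then $x\notin E_1$ and $\varphi,\Phi\ge B$. Each finite difference $\varphi-\varphi^0$ or $\Phi-P$ is then at least $\theta w_0$. By (17), $\mathcal L_uS\le-cK$, with $c$ independent of $x$ and $K$. Since $\mathcal L_uB$ is bounded independently of $K$, a large $K$ gives $\mathcal L_u(S-B)<0$ at all such points.

The required inequalities are strict and convex in $u$. A partition of unity therefore combines these pointwise inputs into a smooth $u_1$, equal to $k$ near $x^\star$. Finally, $S$ has compact sublevel sets and decreases strictly under $u_1$ away from $x^\star$. Every trajectory of this feedback tends to $x^\star$ at cost at most $S$, so $S\ge W$. $\square$

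Set $g=S-B$ on $O$ and $g=+\infty$ elsewhere. To count the switches, we use a familiar bound on the tangencies of a flow with a generic hypersurface; compare [16].

**Proposition 6.** *After a perturbation of $B$ that is arbitrarily small in $C^1$ on $\mathcal K\cup\overline O$, every orbit of $Z$ contains at most $N-1$ points at which $g=Zg=0$.*

*Proof.* By (7), $Z$ has no zeros and no periodic orbits. Ordered collections of $N$ distinct points $x_1,\dots,x_N\in O$ on one orbit are parametrized by the first point and $N-1$ travel times. They form a manifold of dimension $2N-1$.

Embed $X$ in a Euclidean space, and let $b$ range over polynomials of degree at most $2N-1$. These interpolate arbitrary values and first derivatives at any $N$ distinct points. Hence

$$
\big((g-b)(x_j),\ Z(g-b)(x_j)\big)_{j=1}^N\in\mathbb R^{2N}
$$

is a submersion with respect to $b$. For almost every $b$, it never vanishes. Replace $B$ by $B+b$ for a small such $b$. $\square$

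By compactness, a sufficiently small perturbation preserves Proposition 5 and the bounds (10) on $\mathcal K\cup\overline O$. These are the only earlier properties of $B$ used below.

### D. Definition of the Control Law

Choose $\bar a>0$ so small that:

- $\mathcal L_{u_1}g<0$ on $\{|g|\le\bar a\}$;
- $\mathcal H_{u_0}B<0$ on $\mathcal K\cap\{g\ge-\bar a\}$;
- $g<-\bar a$ on $E_1$, and $B+\bar a<(1+\varepsilon)W_+$ on $\mathcal K$.

Let $a\in(0,\bar a)$, to be fixed at the end. Choose a smooth function $\varpi$ with $\varpi(s)=s$ for $s\le2a$, $\varpi>0$ on $(0,3a)$, and $\varpi=0$ on $[3a,\infty)$. On $\tilde X$, define

$$
V^\circ=\begin{cases}B+\varpi(g)&\text{on }O_+,\\ B&\text{elsewhere.}\end{cases} \tag{18}
$$

This function is smooth because $\{g\le3a\}$ is compact in $O$. Its gap $\Delta^\circ=V^\circ-V^\circ\circ\iota$ equals $\pm\varpi(g)$ on $O_\pm$ and vanishes elsewhere.

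Let $\kappa^\circ$ equal $u_1$ on $O_+\cap\{g\le a\}$ and $u_0$ outside $O_+\cap\{g<2a\}$, with smooth convex interpolation between them.

For $0<\delta<a/2$, the part of $\{\Delta^\circ\le2\delta\}$ lying over $\mathcal K$ splits into two disjoint compact sets:

- $\mathcal C_1$, its part in $O_+\cap\{g\le2\delta\}$, on which $V^\circ=S$, $\kappa^\circ=u_1$, and $\Delta^\circ=g$;
- $\mathcal C_0$, the remainder, on which $\kappa^\circ=u_0$, $g\ge-2\delta$, and $B\le V^\circ\le B+2\delta$.

In particular, no point of $\mathcal C_0$ lies over $E_1$. On $\mathcal C_0\cap O_+$, we have $g\ge2a$ and $\varpi(g)\le2\delta$, so $\varpi'(g)\to0$ uniformly there as $\delta\to0$. Since $Zg$ is bounded on $\{g\le3a\}$, we can fix $\delta$ so that $\mathcal H_{u_0}V^\circ<0$ on $\mathcal C_0$. Together with Proposition 5, this gives

$$
\mathcal H_{\kappa^\circ}V^\circ<0,\qquad W\le V^\circ<(1+\varepsilon)W\qquad\text{on }(\mathcal C_0\cup\mathcal C_1)\setminus\{\xi^\star\}.
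$$

For the upper bound, use $S\le P\le(1+\theta)W$ over $E_1$, and $V^\circ\le B+2\delta$ elsewhere.

Now approximate $V^\circ$ in $C^2$ and $\kappa^\circ$ in $C^1$, over $\mathcal K$, by polynomials $V$ and $\kappa$. Small affine corrections ensure that $V$, $dV$, and $\kappa$ vanish at $\xi^\star$. Sufficiently close approximations satisfy, over $\mathcal K$,

$$
|V-V^\circ|<\delta/4,\qquad \|\kappa-\kappa^\circ\|<a,\qquad \kappa\in\operatorname{int}\mathcal U, \tag{19}
$$

$$
\mathcal H_\kappa V\le0,\qquad \tfrac12W\le V\le(1+\varepsilon)W\qquad\text{on }\mathcal C_0\cup\mathcal C_1, \tag{20}
$$

$$
\mathcal L_\kappa\Delta<0\qquad\text{on }\mathcal C_1\cap\{g\ge0\}. \tag{21}
$$

Away from $\xi^\star$, these follow from strict inequalities on compact sets. Near $\xi^\star$, the pair $(V^\circ,\kappa^\circ)=(P,k)$ satisfies (20) with margins $c\|x\|^2$, by (6). The approximation errors there are bounded by arbitrarily small multiples of $\|x\|^2$.

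### E. Stability and Performance of the Switching Dynamics

*Proof of Theorem 2.* First, we establish convergence and the cost bound. By (19), the flow set $\{\Delta\le\delta\}$ over $\mathcal K$ is contained in $\mathcal C_0\cup\mathcal C_1$. A solution starting over $\mathcal K_0$ is in this flow set after at most one switch at $t=0$. By (20),

$$
V(\xi(0^+))\le(1+\varepsilon)W(x(0)).
$$

While the solution remains over $\mathcal K$, we have $\dot V\le-\ell$ during flows, and each switch lowers $V$ by at least $\delta$. Therefore $W\le2V<w_1$, and the solution cannot leave $\mathcal K$. It has finitely many switches and exists for all $t\ge0$. Integration gives (5).

On $\mathcal K$, the functions $L$ and $W$ are both comparable to the squared distance from $x^\star$. Hence $\dot V\le-cV$, and $x(t)\to x^\star$ exponentially. Over $E_1$, only the lift in $O_+$ belongs to the flow set, so $\xi(t)\to\xi^\star$ exponentially.

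Next, we classify the switches. At a switch, $\Delta^\circ\ge\delta/2$, which leaves two possibilities:

- an *evasive switch* starts in $O_+\cap\{0<g<3a\}$ and lands in $\mathcal C_0\cap O_-$;
- a *capture* starts in $O_-\cap\{g\le-\delta/2\}$ and lands in $\mathcal C_1$.

A flow cannot pass between $\mathcal C_0$ and $\mathcal C_1$. After a capture, $\Delta\le-\delta$. The gap cannot return to $\delta$, because $\Delta=\delta$ in $\mathcal C_1$ implies $g>0$, where (21) applies. Thus a capture is always the last switch. Between consecutive evasive switches, the solution flows in $\mathcal C_0$ from $O_-$ to $O_+$, so its projection leaves $O$.

Last, we show that for small $a$ there are at most $N+1$ evasive switches. Suppose otherwise. Then there is a sequence $a\to0$, with corresponding controllers and solutions, each having at least $N+2$ evasive switches.

Consider each projected solution between its first and its $(N+2)$th evasive switch. These segments lie in $\mathcal K\setminus E_1$ and cost at most $w_1$, so their durations are uniformly bounded. Along them, $g\ge-a$ and $\|u-u_0(x)\|<a$. After shifting time and passing to a subsequence, the switching times converge, and the segments converge to an orbit segment of $Z$. On this segment $g\ge0$, and $g=0$ at the $N+2$ limiting times.

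These times are distinct. Indeed, between consecutive evasive switches the state travels, at uniformly bounded speed, from the compact set $\{g\le3\bar a\}$ to the complement of $O$. At each of the $N$ interior limiting times, $g$ has a local minimum along the orbit, so $g=Zg=0$. This contradicts Proposition 6.

For a sufficiently small $a$, every solution therefore has at most $N+1$ evasive switches and one capture. This proves Theorem 2, and hence Theorem 1. $\square$

## V. Limits of the Switching Architecture

Theorem 1 allows a positive $\varepsilon$ and allows switches after $t=0$. In general, neither allowance can be removed. Consider

$$
J=\operatorname{diag}(J_1,J_1,J_3),\qquad \mathcal U=\mathbb R^3,\qquad \ell=\|n\|^2+\|\omega\|^2+\tau_1^2+\tau_2^2+\varrho\,\tau_3^2. \tag{22}
$$

A large $\varrho$ models a vehicle for which yaw torque is expensive. In this section, solutions are defined for all $t\ge0$.

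**Theorem 3.** *For any $J_1,J_3>0$ and all sufficiently large $\varrho$, there exist a compact set $\mathcal N$ of physical states and $\varepsilon_0>0$ with the following properties. For every controller (2) with smooth $V$ and $\kappa$, however $\sigma$ is initialized:*

*(i) there is a state in $\mathcal N$ from which no solution has the optimal cost;*

*(ii) there is a state in $\mathcal N$ from which every solution that converges to $\xi^\star$ without switching at a positive time costs more than $(1+\varepsilon_0)W$.*

*Proof.* First, we find a state with infinitely many minimizers. Let $x_0$ be the rest state with a small yaw angle $\psi_0>0$, and let $R_j$ denote rotation about body axis $j$. For small $\beta_0\ne0$, the map

$$
(\alpha_1,\beta,\alpha_2)\mapsto R_1(\alpha_1)R_2(\beta)R_1(\alpha_2)R_2(-\beta_0)
$$

is a local diffeomorphism from a neighborhood of $(0,\beta_0,0)$ onto a neighborhood of $I$. A small yaw rotation is therefore a product of four small roll and pitch rotations. Perform each from rest to rest in unit time, with $\tau_3=0$. This shows that $W(x_0)\to0$ as $\psi_0\to0$, uniformly in $\varrho$.

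Crossing the shell $\{1/4\le L\le1/2\}$ costs at least some $c_0>0$, uniformly in $\varrho\ge1$. Fix $\psi_0$ so that $L(x_0)<1/4$ and $W(x_0)<c_0/2$ for all $\varrho\ge1$.

A convergent pure-yaw motion from $x_0$ must change the yaw angle by $\psi_0/2$. If it first does so at time $T$, the Cauchy–Schwarz inequality bounds its cost below by $c(T+\varrho T^{-3})$. This tends to infinity with $\varrho$, uniformly in $T$. Thus, for large $\varrho$, no minimizer from $x_0$ is a pure-yaw motion.

The problem and $x_0$ are invariant under the circle action

$$
(R,\omega,\tau)\mapsto(R_3RR_3^T,\ R_3\omega,\ R_3\tau),
$$

whose fixed trajectories are exactly the pure-yaw motions. A minimizer exists by Proposition 2, and its orbit under this action is infinite. Let $\mathcal N$ be a small closed ball around $x_0$ on which $0<L<1/4$ and $W<c_0/2$.

Next, we record a uniqueness property. Every minimizer solves the fixed-endpoint problem on each finite interval, and so satisfies the Pontryagin maximum principle [17]. There are no abnormal extremals: if the angular-velocity costate vanishes identically, its adjoint equation forces the attitude costate to vanish too. Every minimizer is thus the projection of an integral curve of an analytic Hamiltonian field, and is analytic in time, including at $t=0$.

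Suppose that a minimizer passes through $x$ at a positive time. Replacing its tail by any minimizer from $x$ gives another minimizer with the same initial segment, and analyticity makes the two equal. Therefore:

> $(\ast)$ The minimizer from $x$ is unique whenever some minimizer passes through $x$ at a positive time.

To prove (i), suppose that some CL solution is optimal from every state in $\mathcal N$. Let $x(\cdot)$ be any minimizer from $x_0$. By $(\ast)$, for each small $t>0$ its tail is the projection of a CL solution. On a sequence of intervals approaching $t=0$, it therefore follows one and the same of the two smooth CL vector fields defined near $x_0$. That field determines all derivatives of $x(\cdot)$ at $0$. By analyticity, there are at most two minimizers from $x_0$, a contradiction.

To prove (ii), suppose that no $\varepsilon_0$ works. Then, for each $j\ge1$, some controller has, from every state in $\mathcal N$, a solution that converges to $\xi^\star$, does not switch after $t=0$, and costs at most $(1+1/j)W<c_0$. The scalar part of $\sigma q$ must be positive at $t=0^+$, since otherwise the solution would cross the shell. All these solutions are thus integral curves of one smooth vector field, starting on the positive lift of $\mathcal N$.

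Follow this field backward from the positive lift of $x_0$. By the cost bound, its projection reaches a point $y_j\in\partial\mathcal N$ within time $c_0/\min_{\mathcal N}L$. The forward trajectory from $y_j$ passes through $x_0$ and costs at most $(1+1/j)W(y_j)$. By Proposition 2, a subsequence converges to a minimizer that starts on $\partial\mathcal N$ and passes through $x_0$ at a positive time. This contradicts $(\ast)$. $\square$

## VI. Conclusions

For set-point regulation with the cost (4) and bounded initial spin, the Lyapunov-based switching architecture of [3] has the same infimal cost as unrestricted open-loop control. One polynomial LF and one polynomial torque law, evaluated at $\pm q$, achieve any prescribed relative accuracy with at most eight switches. This bound does not depend on the inertia, the cost, the torque constraint, or the accuracy. Theorem 3 shows that the infimum need not be attained, and that approaching it can require switching during the maneuver.

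We do not claim that eight is the least possible bound, or that the particular low-degree LF in [3] is nearly optimal. Our construction may require high polynomial degrees and a very small hysteresis margin. Quantifying how both depend on $\varepsilon$, and treating time-varying references, remain open.
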